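# Riemannian Distance and Parallel Time for Explicit Self-Concordant Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Following the central path of a $\nu$-self-concordant barrier reduces the optimality gap by a factor $\epsilon$ in $O(\sqrt{\nu}\ln(1/\epsilon))$ steps. Nesterov and Todd interpreted this number as a Riemannian distance. We show that it captures parallel time for the class of barriers whose derivatives can be evaluated in polylogarithmic parallel time. The evaluation of a Boolean circuit of depth $T$, whatever its size, reduces to a path-following problem with $\sqrt{\nu}\ln(1/\epsilon)=\Theta(T)$, and this product can be split between its two factors in any proportion. It follows that, with polynomially many processors, a power can be saved on the classical bound for this class if and only if circuits of depth $T$ can be evaluated in time $T^\delta$, up to polylogarithmic factors, for every $\delta>0$. In particular, there is no such saving unless the NC hierarchy collapses. Our barriers are built for the purpose, and we prove no lower bound for linear or semidefinite programming.

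## 1 Introduction

The complexity theory of interior-point methods rests on one estimate. If a convex set carries a self-concordant barrier with parameter $\nu$, then, starting from the central path, the optimality gap of a linear objective can be reduced by a factor $\epsilon$ in

$$O\big(\sqrt{\nu}\,\ln(1/\epsilon)\big) \tag{1.1}$$

Newton steps (Nesterov and Nemirovskii [15]). For particular classes of sets, better bounds have come from barriers with smaller parameters, as in Lee and Sidford [11] and Song and Zhang [19].

Nesterov and Todd [17] explained (1.1) geometrically. The Hessian of the barrier defines a Riemannian metric, and a short step covers a bounded distance in it. They proved that the relevant segment of the primal-dual central path has length exactly $\sqrt{\nu}\ln(1/\epsilon)$, and that no curve with the same endpoints is shorter by a factor of more than $\sqrt2$. Thus (1.1) is optimal among primal-dual short-step methods for the given barrier. An algorithm may, however, take long steps, change the barrier, or read the description of the problem and do something quite different. We ask whether the Riemannian distance constrains such algorithms as well.

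Since a general algorithm has no iterations to count, we measure its parallel time with polynomially many processors. Call a family of barriers *explicit* if values, gradients and Hessians can be computed in polylogarithmic parallel time; Section 2 gives the precise definition. A Newton step is then equally fast, so (1.1) bounds the parallel time up to polylogarithmic factors.

Our main result is a converse (Theorem 5.1). From any Boolean circuit of depth $T$, any input to it, and any integer $k\ge 8$, we construct an explicit barrier and an accuracy with

$$\nu=\Theta(k^2),\qquad \ln(1/\epsilon)=\Theta(1+T/k),$$

such that every $\epsilon$-solution reveals the output of the circuit. The constants are absolute, and the size of the circuit affects neither $\nu$ nor $\epsilon$. The Riemannian distance from the starting point to the $\epsilon$-solutions is $\Theta(T+k)$. Hence short-step path following simulates every parallel algorithm with only a polylogarithmic loss of time.

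This yields an unconditional dichotomy (Theorem 5.2). Suppose that some algorithm for our barriers saves a power on (1.1), by running in time $\nu^{0.49}/\epsilon$, say, or $2^{\nu}\ln^{0.99}(1/\epsilon)$, or $\sqrt\nu+\ln(1/\epsilon)$, up to polylogarithmic factors. Then both exponents in (1.1) can be made arbitrarily small for all explicit barriers. Moreover, every problem in P can then be solved in parallel time $N^{\delta}$ for every $\delta>0$, where $N$ is the input length, and the NC hierarchy collapses.

Several earlier lines of work are related. Nesterov and Nemirovski [16] compared primal central paths with geodesics. Allamigeon, Gaubert and Vandame [1] and Zong, Lee and Yue [21] excluded strongly polynomial bounds for methods that stay near a central path. Lower bounds for arbitrary parallel methods were obtained for nonsmooth functions by Nemirovski [13], and later by Diakonikolas and Guzmán [7] and Bubeck et al. [4]. These are oracle bounds, and do not apply to an algorithm that can inspect the program computing the function.

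Closest to our setting is the P-completeness of linear programming, due to Dobkin, Lipton and Reiss [8]; see also [9]. The usual reduction turns a circuit of size $S$ and depth $T$ into a program with $\Theta(S)$ inequalities, to be solved to about $T$ bits. Then (1.1) is about $\sqrt S\,T$, so this reduction does not determine the exponents. Condon's theory of strict P-completeness [5] studies reductions that preserve polynomial speedups, and our result is in its spirit.

The construction borrows several ideas. A chain of directions that must be discovered one after another is the device of [13]. We replace its hidden directions by codewords, one for each possible state of the computation, using the nearly orthogonal vectors of DeVore [6]. The resulting function has exponentially many terms, but few are nonzero at any feasible point, and the list decoder of Sudan [20] finds them. To keep $\nu$ small, we pair a function resembling Huber's loss [10] with its conjugate, and smooth the later links of the chain according to the current objective value.

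In the next section we fix the model and recall the upper bound. Section 3 encodes one step of a computation in a convex function, and Section 4 assembles these functions into a barrier. The main theorems are proved in Section 5. Section 6 treats the two extreme choices of $k$ and describes what our results leave open.

## 2 Definitions and the classical bound

Let $Q\subset R^n$ be a closed convex set with nonempty interior that contains no line. A *$\nu$-self-concordant barrier* for $Q$ is a convex $C^3$ function $F$ on $\operatorname{int}Q$ that tends to infinity at the boundary and satisfies

$$|F'''(x)[d,d,d]|\le 2F''(x)[d,d]^{3/2},\qquad (F'(x)[d])^2\le \nu F''(x)[d,d]. \tag{2.1}$$

We write $\|d\|_x:=F''(x)[d,d]^{1/2}$ and denote the dual norm by $\|\cdot\|_x^*$. A norm without a subscript is Euclidean. The Riemannian distance is the infimum of $\int\|x'(\tau)\|_{x(\tau)}d\tau$ over connecting curves.

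Given $x_0\in\operatorname{int}Q$, put $c:=-F'(x_0)$. The central path $x(\tau)$ is defined by $\tau c+F'(x(\tau))=0$, so that $x(1)=x_0$. The optimality gap at $x(\tau)$ is at most $\nu/\tau$ [14, Theorem 4.2.7]. We call $x\in\operatorname{int}Q$ an *$\epsilon$-solution* if

$$\langle c,x\rangle-\inf_{y\in Q}\langle c,y\rangle\le\epsilon\nu,$$

and we let $\rho(\epsilon)$ be the Riemannian distance from $x_0$ to the set of $\epsilon$-solutions. Differentiating the equation of the path gives $\|x'(\tau)\|_{x(\tau)}=\|F'(x(\tau))\|^*_{x(\tau)}/\tau\le\sqrt\nu/\tau$. Therefore

$$\rho(\epsilon)\le\sqrt\nu\,\ln(1/\epsilon). \tag{2.2}$$

A problem is solvable in *parallel time* $B$ if it is solved by Boolean circuits of fan-in two, polynomial size and depth at most $B$. The circuits must be constructible in logarithmic space from the input length $N$ and the parameters on which $B$ depends, all written in unary. The notation $\tilde O$ hides powers of $\log N$, and *in NC* means in parallel time $\tilde O(1)$. The class $\mathrm{NC}^i$ corresponds to depth $O(\log^iN)$. The NC hierarchy *collapses* if $\mathrm{NC}=\mathrm{NC}^i$ for some $i$.

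We use the standard facts that linear systems over the rationals and over prime fields can be solved in NC [3, 12], and that power series arithmetic and the evaluation of elementary functions to polynomially many bits are in NC [18].

**Definition 2.1** *Suppose that each string $a$ in some set describes a $\nu$-self-concordant barrier $F$ for a set $Q$ and a rational point $x_0\in\operatorname{int}Q$, where $\nu\le|a|^{O(1)}$ is an integer. This family is called* explicit *if the following conditions hold.*

*(a) The data $x_0$ and $\nu$ are computable from $a$ in NC, and the logarithms of the eigenvalues of $F''(x_0)$ are at most $|a|^{O(1)}$ in absolute value.*

*(b) Given $a$, an integer $b$ in unary, and a rational $x\in\operatorname{int}Q$ with $F(x)\le F(x_0)+b$, one can compute $F(x)$, $F'(x)$ and $F''(x)$ to within $2^{-b}$ in NC.*

*To* solve *the family is to compute a rational $2^{-L}$-solution, given $a$ and a positive integer $L$ in unary.*

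In this language the classical result reads as follows.

**Theorem 2.1** *Every explicit family can be solved in parallel time $\tilde O(\sqrt\nu L)$.*

**Proof:** Consider the Newton decrement $\|\tau c+F'(x)\|^*_x$. A Newton step reduces a decrement $\delta<1$ to at most $\delta^2/(1-\delta)^2$, and a decrement of at most $1/9$ implies a gap of at most $2\nu/\tau$ [14, Theorems 4.1.14 and 4.2.7].

Suppose that the decrement is at most $1/9$, and multiply $\tau$ by $1+1/(8\lceil\sqrt\nu\rceil)$. Since $\|F'(x)\|_x^*\le\sqrt\nu$, the new decrement is at most $1/4$. Two Newton steps reduce it to at most $1/64$. Starting from $x_0$, we reach $\tau\ge2^{L+1}$ after $O(\sqrt\nu L)$ such rounds.

Each step has local length at most $1/4$. It therefore changes the Hessian by a factor of at most two, and changes $F$ by $O(\sqrt\nu)$. Thus $F(x)-F(x_0)\le N^{O(1)}$ throughout, while the iterates, the Hessians and their inverses have norm at most $2^{N^{O(1)}}$. With polynomially many bits of precision, the margin between $1/64$ and $1/9$ absorbs the rounding errors of a round. Each round is then in NC. □

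## 3 Encoding one step of a computation

Throughout this section we fix integers $\ell\ge1$, $k\ge8$ and $R>2k$, regarded as given in unary. A *state* is a word $w\in\{0,1\}^\ell$.

### 3.1 Codewords

Let $q$ be the least prime exceeding $(64R^3\ell)^2$. To a state $w$ we associate the polynomial $P_w(Z):=\sum_iw_iZ^{i-1}$ over the field $\mathbb F_q$. We also associate the unit vector $v_w$, with coordinates indexed by $\mathbb F_q^2$, that equals $q^{-1/2}$ on the graph of $P_w$ and vanishes elsewhere. Distinct polynomials $P_w$ agree at fewer than $\ell$ points, so

$$0\le\langle v_w,v_{w'}\rangle\le\eta:=\frac1{4kR^2}\qquad(w\ne w'). \tag{3.1}$$

The next lemma is Sudan's algorithm [20], with the roots found by lifting as in Augot and Pecquet [2]. We include the proof to verify the parameters and the parallel time.

**Lemma 3.1** *Given a rational vector $z$ with $\|z\|\le R$, all states $w$ with $|\langle v_w,z\rangle|\ge1/2$ can be listed in NC.*

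**Proof:** Let $J\subset\mathbb F_q^2$ be the set of coordinates at which $z$ has absolute value at least $1/(4\sqrt q)$. Then $|J|\le16R^2q$. Put $D:=\lfloor4R\sqrt q\rfloor$. Since $(D+1)^2>|J|$, a linear system yields a nonzero polynomial $\Pi(Z,Y)$ that has degree at most $D$ in each variable and vanishes on $J$.

Let $|\langle v_w,z\rangle|\ge1/2$. The coordinates outside $J$ contribute at most $1/4$ to this product. By the Cauchy-Schwarz inequality, the graph of $P_w$ therefore meets $J$ in at least $q/(16R^2)$ points. The degree of $\Pi(Z,P_w(Z))$ is at most $D\ell<q/(16R^2)$, so this polynomial is zero.

Let $i\ge1$ be minimal such that $\partial_Y^i\Pi(Z,P_w(Z))$ is not zero. Such an $i\le D$ exists by Taylor's formula, because $D<q$. This polynomial has degree less than $q$, so it is nonzero at some $\xi\in\mathbb F_q$. Hence $P_w(\xi+Z)$ is the unique power series root of $\partial_Y^{i-1}\Pi(\xi+Z,\cdot)$ with constant term $P_w(\xi)$. Newton's iteration computes its first $\ell$ coefficients in $O(1+\log \ell)$ steps.

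We try all choices of $i$, $\xi$ and the constant term in parallel, and keep the candidates that are states satisfying the required inequality. □

### 3.2 A pair of conjugate functions

Define $h:R\to R$ by $h(0)=h'(0)=0$ and

$$h''(r):=\frac1k+\Big(1-\frac1k\Big)\frac1{1+(r-1)_+^2},$$

and let $h_*(r):=\max_u\,[ru-h(u)]$. Put $p:=h'(k)$.

**Lemma 3.2** *Each of the functions $\varphi=h$ and $\varphi=h_*$ is of class $C^3$, equals $r^2/2$ for $r\le1$, and satisfies*

$$1/k\le\varphi''\le k,\qquad|\varphi'''|\le3(\varphi'')^{3/2}.$$

*Moreover, $1\le p\le4$, $h_*'(p)=k$, and $h(k)+h_*(p)=kp$.*

**Proof:** Clearly $h\in C^3$ and $1/k\le h''\le1$. With $u:=(r-1)_+$ we have

$$|h'''(r)|\le2(1-1/k)(1+u^2)^{-3/2}\le3h''(r)^{3/2}.$$

The derivative of $h_*$ is the inverse of $h'$. At corresponding points, $h_*''=1/h''$ and $h_*'''=-h'''/(h'')^3$, which gives the claims for $h_*$. Finally, $p=1+(1-1/k)(1+\arctan(k-1))\in[1,4]$, and the last two identities follow from conjugacy. □

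Thus $h$ permits a displacement of size $k$ with a bounded derivative, whereas $h_*$ attains a derivative of size $k$ at a bounded displacement. Both cost only $O(k)$, where a quadratic would cost $k^2/2$. This saving is responsible for the exponent $1/2$ in our results.

### 3.3 The link function

Let $f$ be a permutation of the states. By (3.1), the unit vectors

$$u_w^\pm:=\tfrac1{\sqrt2}\,(v_w,\pm v_{f(w)})$$

have pairwise inner products of absolute value at most $\eta$, and $u_w^+$ is orthogonal to $u_w^-$. Writing $\bar\varphi(r):=\varphi(r)-r^2/2$, we define the *link function* of $f$ by

$$\psi(y):=\tfrac12\|y\|^2+\sum_w\Big[\bar h(\langle u_w^+,y\rangle)+\bar h_*(\langle u_w^-,y\rangle)\Big].$$

Note that $\psi(0)=0$ and $\psi'(0)=0$.

**Lemma 3.3** *(a) If $\|y\|\le R$, then for every direction $d$,*

$$\frac{\|d\|^2}{2k}\le\psi''(y)[d,d]\le2k\|d\|^2,\qquad|\psi'''(y)[d,d,d]|\le9\,\psi''(y)[d,d]^{3/2}.$$

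*(b) For a state $w$, let $y^*:=ku_w^++pu_w^-$ and $s^*:=pu_w^++ku_w^-$. Then $\psi(y^*)=kp$, and for $\|y\|\le R$ and $\alpha\in[0,1]$,*

$$\psi(y)\ge\alpha\big(\langle s^*,y\rangle-kp\big)+\frac1{4k}\|y-\alpha y^*\|^2. \tag{3.2}$$

*(c) If $f$ and $f^{-1}$ are computable in NC, then $\psi$, $\psi'$ and $\psi''$ can be evaluated to polynomially many bits in NC on the ball $\|y\|\le R/2$.*

**Proof:** Call one of the vectors $u=u_w^\pm$ *active* at $y$ if $\langle u,y\rangle>1$. Only active vectors contribute to the sum defining $\psi$ and to its first three derivatives. If $j$ vectors are active, the inner product of their sum with $y$ gives $j\le R\sqrt{j+j^2\eta}$. Hence $j\le2R^2$.

The Gram matrix of the active vectors therefore has norm at most $1+2R^2\eta=1+1/(2k)$. Let $c_u\in[1/k,k]$ be the second derivative of $h$ or $h_*$, as appropriate, at $\langle u,y\rangle$. Summing over the active vectors, put

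$$A:=\sum c_u\langle u,d\rangle^2,\qquad A_0:=\sum\langle u,d\rangle^2\le\Big(1+\frac1{2k}\Big)\|d\|^2.$$

Then $\psi''[d,d]=\|d\|^2-A_0+A$ and $A_0/k\le A\le kA_0$. This gives both bounds on $\psi''$. Furthermore,

$$A\le\psi''[d,d]+\frac{\|d\|^2}{2k}\le2\psi''[d,d].$$

By Lemma 3.2, $|\psi'''[d,d,d]|\le3A^{3/2}\le9\psi''[d,d]^{3/2}$, which proves (a).

Since $\eta(k+p)<1$, no vector other than $u_w^\pm$ is active at $y^*$. Thus $\psi(y^*)=h(k)+h_*(p)=kp$ and $\psi'(y^*)=s^*$. Also $\langle s^*,y^*\rangle=2kp$. Strong convexity at $y^*$ and at $0$ gives

$$\psi(y)\ge\langle s^*,y\rangle-kp+\frac1{4k}\|y-y^*\|^2,\qquad\psi(y)\ge\frac1{4k}\|y\|^2.$$

We combine these with weights $\alpha$ and $1-\alpha$ and use the convexity of the squared norm to obtain (3.2).

For (c), write $y=(y^1,y^2)$. If $u_w^\pm$ is active, then $|\langle v_w,y^1\rangle|$ or $|\langle v_{f(w)},y^2\rangle|$ exceeds $1/\sqrt2$. Apply Lemma 3.1 to approximations of $y^1$ and $y^2$, apply $f^{-1}$ to the second list, and merge the lists. The result contains every state that contributes to $\psi$.

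It remains to evaluate these terms. The function $h$ is given by elementary functions. To evaluate $h_*$ we invert $h'$, using $O(\log R)$ bisection steps followed by logarithmically many Newton steps. The bounds of Lemma 3.2 ensure quadratic convergence. □

## 4 A barrier for a chain of steps

Now let $f_1,\dots,f_M$ be permutations of the states, where $M>k$, and let $\psi_1,\dots,\psi_M$ be their link functions. Fix an initial state $w_0$ and put $w_t:=f_t(w_{t-1})$. The construction uses only $w_0$ and the maps $f_t$. The later states appear only in its analysis.

Define

$$\beta:=\frac{k-p}{k+p},\qquad K:=\frac{k-p}{\sqrt2},\qquad\lambda_t:=\beta^{2t}.$$

Since $k\ge8$ and $1\le p\le4$, direct calculation gives

$$\beta\ge\frac13,\qquad1-\beta^2\ge\frac1k,\qquad e^4\le\beta^{-2k}\le e^{18},\qquad\frac k3\le K\le \frac{k}{\sqrt2},\qquad K^2=2kp\sum_{t=1}^\infty\lambda_t. \tag{4.1}$$

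Our variable is $x=(z_1,\dots,z_M,g)$, where $z_t\in R^{q^2}$ and $g\in R$. The last coordinate will be the objective. For $1\le t\le M$ we set

$$z_0:=(1-g)Kv_{w_0},\qquad y_t:=(\beta z_{t-1},z_t),\qquad m_t:=\sqrt{\lambda_t^2+g},\qquad\mu:=m_M.$$

Each $y_t$ is affine in $x$, and each $m_t$ is concave, with $m_t\ge\mu$. On the bounded open convex set

$$\Omega:=\{x:\ 0<g<2,\ \ \|y_t\|<Rm_t\ \text{ for all }t\}$$

we define

$$G(x):=\sum_{t=1}^M\Big[m_t\,\psi_t(y_t/m_t)-kp\lambda_t\Big]-k^2\mu. \tag{4.2}$$

The feasible set will be $\{G\le0\}$. We need two facts about $G$: the function $G/\mu$ is self-concordant up to an absolute constant when the factor $1/\mu$ is frozen, and it is bounded below by $-O(k^2)$.

**Lemma 4.1** *The function $G$ is convex on $\Omega$, and*

$$|G'''(x)[d,d,d]|\le14\,\mu^{-1/2}\,G''(x)[d,d]^{3/2}.$$

**Proof:** Dots denote derivatives along the line through $x$ with direction $d$. Fix $t$, omit it from the notation, and put

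$$\hat y:=y/m,\qquad \Phi:=m\psi(\hat y),\qquad r:=\frac{\dot m}m=\frac{\dot g}{2m^2},\qquad\zeta:=\frac{\dot y}m-r\hat y,\qquad\Delta:=\psi'(\hat y)[\hat y]-\psi(\hat y).$$

Then $\zeta$ is the derivative of $\hat y$, and

$$\dot r=-2r^2,\qquad\dot\zeta=-2r\zeta+r^2\hat y,\qquad\dot\Delta=\psi''[\zeta,\hat y].$$

Differentiating $\dot\Phi=\psi'[\dot y]-mr\Delta$ twice, we obtain

$$\begin{aligned}\ddot\Phi&=m\psi''[\zeta,\zeta]+mr^2\Delta,\\ \dddot\Phi&=m\psi'''[\zeta,\zeta,\zeta]-3r\ddot\Phi+3mr^2\psi''[\zeta,\hat y].\end{aligned} \tag{4.3}$$

By Lemma 3.3(a), $\Delta\ge\|\hat y\|^2/(4k)$. Hence $\ddot\Phi\ge0$ and $\psi''[\hat y,\hat y]\le8k^2\Delta$. The Cauchy-Schwarz inequality now gives

$$m\,|r\,\psi''[\zeta,\hat y]|\le\sqrt8\,k\,\big(m\psi''[\zeta,\zeta]\big)^{1/2}\big(mr^2\Delta\big)^{1/2}\le\sqrt2\,k\,\ddot\Phi.$$

Restoring the index, and using $m_t\ge\mu$ and $|r_t|\le|r_M|$, we conclude that

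$$|\dddot\Phi_t|\le9\mu^{-1/2}\,\ddot\Phi_t^{\,3/2}+5k|r_M|\,\ddot\Phi_t.$$

The remaining nonconstant term of $G$ is $-k^2\mu$. Its second derivative is $k^2\mu r_M^2\ge0$, and its third is $-3r_M$ times this. Thus $G$ is convex and $k|r_M|\le(\ddot G/\mu)^{1/2}$. Summing over all terms,

$$|\dddot G|\le9\mu^{-1/2}\ddot G^{3/2}+5k|r_M|\ddot G\le14\mu^{-1/2}\ddot G^{3/2}.$$

□

Let $y_t^*$ and $s_t^*$ be the vectors of Lemma 3.3(b) for the function $\psi_t$ and the state $w_{t-1}$. Explicitly,

$$y_t^*=K(\beta^{-1}v_{w_{t-1}},\,v_{w_t}),\qquad s_t^*=K(\beta^{-1}v_{w_{t-1}},\,-v_{w_t}),\qquad\|y_t^*\|\le2k.$$

Given $x\in\Omega$, let $j$ be the largest $t\in\{1,\dots,M-k\}$ with $\lambda_t\ge\mu$, and let $j:=0$ if there is none. One may think of $j$ as the number of steps already completed at the objective value $g$. Put

$$\alpha_t:=\min\Big\{1,\Big(1-\frac{t-j}k\Big)_+\Big\},\qquad e_t:=\Big\|\frac{y_t}{m_t}-\alpha_ty_t^*\Big\|.$$

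The following estimate will control both the barrier parameter and the correctness of the simulation.

**Lemma 4.2** *There is an absolute positive integer $C_1$, independent in particular of $R$, such that on $\Omega$*

$$G(x)\ge-C_1k^2\mu+\frac1{8k}\sum_{t=1}^Mm_te_t^2. \tag{4.4}$$

**Proof:** Put $a_t:=\langle v_{w_t},z_t\rangle$, so that $\langle s_t^*,y_t\rangle=K(a_{t-1}-a_t)$. Apply (3.2) at $y_t/m_t$ with weight $\alpha_t$, multiply by $m_t$, and sum by parts. Since $\alpha_0=1$ and $\alpha_M=0$, we get

$$G\ge Ka_0-kp\sum_{t=1}^M(\alpha_tm_t+\lambda_t)-\frac Kk\sum_{t=j+1}^{j+k}a_{t-1}-k^2\mu+\frac1{4k}\sum_{t=1}^Mm_te_t^2. \tag{4.5}$$

We first bound the two leading terms. We have $Ka_0=K^2(1-g)\ge K^2-k^2\mu$, because $g\le\sqrt2\mu$. If $j\ge1$, then $\lambda_j\ge\mu$, and by (4.1)

$$\sum_{t=1}^j(m_t-\lambda_t)\le\sum_{t=1}^j\frac{\mu^2}{2\lambda_t}\le\frac{\mu^2}{2\lambda_j(1-\beta^2)}\le\frac{k\mu}2.$$

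Also $m_t\le\lambda_t+\mu$ for every $t$, and $\alpha_t=0$ for $t\ge j+k$. Hence $\sum\alpha_tm_t\le\sum\lambda_t+\frac32k\mu$. By the last identity in (4.1),

$$Ka_0-kp\sum_{t=1}^M(\alpha_tm_t+\lambda_t)\ge-7k^2\mu.$$

Next let $t>j$. If $j<M-k$, then $\lambda_t<\mu$. If $j=M-k$, then $\lambda_t\le\beta^{-2k}\lambda_M\le e^{18}\mu$. In both cases $m_t\le(1+e^{18})\mu$. Moreover,

$$|a_{t-1}|\le3\|y_t\|\le3m_t(e_t+2k)\le m_t\Big(\frac{e_t^2}{8k}+24k\Big).$$

Since $K\le k$, the third term in (4.5) is at least

$$-\frac1{8k}\sum_{t=1}^Mm_te_t^2-24(1+e^{18})k^2\mu.$$

This proves (4.4) with $C_1:=\lceil32+24e^{18}\rceil$. □

From now on we take $R:=8C_1k^2$ and $\kappa:=64C_1k^2$. Let $Q$ be the closure of $\{x\in\Omega:G(x)<0\}$, and define

$$F(x):=-\kappa\big[\ln(-G(x))+\ln g+\ln(2-g)\big],\qquad x_0:=(0,\dots,0,1). \tag{4.6}$$

**Theorem 4.1** *(a) The set $Q$ is a convex body, $x_0\in\operatorname{int}Q$, and $\|y_t\|\le Rm_t/2$ on $Q$.*

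*(b) The function $F$ is a $\nu$-self-concordant barrier for $Q$ with $\nu:=3\kappa=192C_1k^2$.*

*(c) Every $\epsilon$-solution satisfies $g\le15\epsilon$.*

**Proof:** At $x_0$ all $y_t$ vanish, so $G(x_0)<0$. By Lemma 4.1, the set $\{x\in\Omega:G<0\}$ is open and convex, and it is therefore the interior of $Q$. On this set, (4.4) and $m_t\ge\mu$ give $e_t^2\le8C_1k^3$. Thus $\|y_t\|/m_t\le2k+(8C_1k^3)^{1/2}\le R/2$, which proves (a).

It follows that every boundary point of $Q$ has $g\in\{0,2\}$ or $G=0$. Each of the three terms of $F$ is bounded below, so $F$ tends to infinity at the boundary.

Let $H:=-\ln(-G)$. Along a line, put $a:=\dot G/(-G)$ and $b:=\ddot G/(-G)\ge0$. Then

$$\dot H=a,\qquad\ddot H=a^2+b,\qquad\dddot H=2a^3+3ab+\frac{\dddot G}{-G}.$$

Squaring shows that $|2a^3+3ab|\le2(a^2+b)^{3/2}$. By Lemmas 4.1 and 4.2,

$$\frac{|\dddot G|}{-G}\le14\Big(\frac{-G}\mu\Big)^{1/2}b^{3/2}\le14\sqrt{C_1}\,k\,b^{3/2}.$$

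Hence $|\dddot H|\le2\sqrt\kappa\,\ddot H^{3/2}$ and $\dot H^2\le\ddot H$. Thus $\kappa H$ satisfies (2.1) with parameter $\kappa$. So do the other two terms of $F$, and (b) follows by addition.

For (c), note that the terms $m_t\psi_t(y_t/m_t)$ and the function $\ln g+\ln(2-g)$ have zero gradient at $x_0$. Therefore $\langle c,x\rangle=\gamma g$, where

$$\gamma=\frac{\kappa k^2}{2\mu\,|G(x_0)|}\ge\frac\kappa5.$$

Here we used that, at $x_0$, we have $\mu\le\sqrt2$ and $|G|\le K^2/2+k^2\mu\le(\frac14+\sqrt2)k^2$.

Finally, take any $g\in(0,1]$ and put $z_t:=(1-g)\lambda_tKv_{w_t}$. Then $y_t/m_t=\theta_ty_t^*$ with $\theta_t:=(1-g)\lambda_t/m_t\in[0,1]$. Convexity gives $m_t\psi_t(y_t/m_t)\le m_t\theta_tkp\le kp\lambda_t$, so $G<0$ at this point. Hence the infimum of $g$ on $Q$ is zero, and an $\epsilon$-solution has $g\le3\kappa\epsilon/\gamma\le15\epsilon$. □

Observe that $\nu$ depends neither on the length $M$ of the chain nor on the number $\ell$ of bits in a state.

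## 5 Riemannian distance as parallel time

### 5.1 Simulation of circuits

An instance of *circuit evaluation* consists of a Boolean circuit of fan-in two, an input to it, and an upper bound $T\ge1$ on its depth, written in unary. The task is to compute the values of all its nodes.

**Theorem 5.1** *There is an explicit family, with one member for each instance of circuit evaluation and each integer $k\ge8$ written in unary, that has the following properties. All implied constants are absolute.*

*(a) The barrier parameter is $\nu=\Theta(k^2)$.*

*(b) For an integer $L=\Theta(1+T/k)$, the values of all nodes can be computed in NC from any rational $2^{-L}$-solution.*

*(c) For $\epsilon=2^{-L}$,*

$$\sqrt{\nu/3}\;\ln\frac1{15\epsilon}\ \le\ \rho(\epsilon)\ \le\ \sqrt\nu\,\ln\frac1\epsilon,$$

*and both bounds are $\Theta(T+k)$.*

**Proof:** Let the circuit have $S$ nodes. A state consists of rows $0,\dots,T$, each containing $S$ bits. In $w_0$, row $0$ holds the input at the input nodes, and all other bits are zero.

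For $t\le T$, the map $f_t$ applies every gate once to the values in row $t-1$, copying the input nodes, and adds the result modulo two to row $t$. It is an involution and is computable in NC. By induction, row $t$ of $w_t$ is correct at all nodes of depth at most $t$. Thus $w_T$ contains all the required values.

Choose an absolute integer $C_2\ge2$ with $e^{4(C_2-1)}\ge4800\,C_1$. Put

$$M:=T+C_2k,\qquad L:=4+\lceil52M/k\rceil,$$

and let $f_t$ be the identity for $T<t\le M$. We take $F$ and $x_0$ from (4.6). Part (a) is then Theorem 4.1(b).

Let us check that the family is explicit. The dimension $Mq^2+1$ is polynomial in the length of the description. At $x_0$, formula (4.3) gives

$$\ddot G=\sum_t\frac{\|\dot y_t\|^2}{m_t}+\frac{k^2\dot g^2}{4\mu^3},$$

with $1\le m_t\le\sqrt2$ and $-G=\Theta(k^2)$. So the eigenvalues of $F''(x_0)$ lie between a positive constant and $O(k^2)$.

If $F(x)\le F(x_0)+b$, then $-G$, $g$ and $2-g$ are all at least $2^{-O(b+\log k)}$, since each is at most $O(k^2)$. Also $m_t\ge\lambda_M\ge3^{-2M}$. Hence it suffices to evaluate the link functions and their first two derivatives at $y_t/m_t$ to polynomially many bits. By Theorem 4.1(a) and Lemma 3.3(c), this can be done in NC, simultaneously for all $t$.

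For (b), let $x$ be a $2^{-L}$-solution. By Theorem 4.1(c) and (4.1),

$$g\le15\cdot2^{-L}\le e^{-36M/k}\le\lambda_M^2.$$

Thus $\mu\le\sqrt2\lambda_M\le\lambda_{M-k}$, and so $j=M-k$. For $T<t\le T+k$ we then have $\alpha_t=1$, $w_t=w_T$, and

$$m_t\ge\lambda_{T+k}\ge4800\,C_1\lambda_M\ge3200\,C_1\mu.$$

Since $G(x)<0$, inequality (4.4) yields $\sum_{t=T+1}^{T+k}e_t^2\le k^3/400$. The second block of $y_t/m_t-y_t^*$ is $z_t/m_t-Kv_{w_T}$. By the Cauchy-Schwarz inequality, the vector

$$\bar z:=\frac1{kK}\sum_{t=T+1}^{T+k}\frac{z_t}{m_t}$$

satisfies $\|\bar z-v_{w_T}\|\le k/(20K)\le3/20$. Apply Lemma 3.1 to a rational vector within distance $1/100$ of $\bar z$. In view of (3.1), the resulting list consists of $w_T$ alone.

The upper bound in (c) is (2.2). For the lower bound, all three terms in (4.6) are convex, so $\|d\|_x\ge\sqrt\kappa\,|\dot g|/g$. A curve from $x_0$ to an $\epsilon$-solution takes $g$ from $1$ to at most $15\epsilon$, and so has length at least $\sqrt\kappa\ln(1/(15\epsilon))$. Both bounds are $\Theta(M)$ by the choice of $L$. □

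By a *reduction* of a function to an explicit family we mean two NC procedures. The first maps an input to a pair $(a,L)$, and the second recovers the value of the function from any rational $2^{-L}$-solution.

**Corollary 5.1** *Let $T(N)\ge1$ be polynomially bounded and computable in logarithmic space. A function is computable in parallel time $\tilde O(T)$ if and only if it reduces to an explicit family with $\sqrt\nu L=\tilde O(T)$.*

**Proof:** Given circuits for the function, apply Theorem 5.1 with any $k$ between $8$ and $T+7$. Conversely, given a reduction, apply Theorem 2.1. □

### 5.2 A dichotomy for arbitrary algorithms

A bound in two parameters might be improved in one of them, in the other, or only when both are large. The following definition includes these possibilities.

**Definition 5.1** *A function $B(\nu,L)$ of two positive integers* saves a power *if there are a rational $\theta\in[0,1]$ and a $\delta>0$ such that, for every constant $C\ge1$,*

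$$\max\{B(\nu,L):\ \nu\le Cr^{2\theta},\ L\le Cr^{1-\theta}\}=O(r^{1-\delta})\qquad(r\to\infty).$$

For the classical bound $\sqrt\nu L$ this maximum is $\Theta(r)$. For any function $\omega$ and any $\delta>0$, the bound $\nu^{1/2-\delta}\omega(L)$ saves a power with $\theta=1$, and $\omega(\nu)L^{1-\delta}$ does so with $\theta=0$. The bounds $\sqrt\nu+L$ and $\sqrt{\nu L}+L$ save a power with $\theta=1/2$.

**Theorem 5.2** *The following statements are equivalent.*

*(a) The family of Theorem 5.1 can be solved in parallel time $\tilde O(B(\nu,L))$ for some $B$ that saves a power.*

*(b) For every $\delta>0$, circuit evaluation can be done in parallel time $\tilde O(T^\delta)$.*

*(c) For every $\delta>0$, every explicit family can be solved in parallel time $\tilde O((\nu L)^\delta)$.*

*If they hold, then the NC hierarchy collapses, and every problem in P is solvable in parallel time $O(N^\delta)$ for every $\delta>0$.*

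**Proof:** Assume (a), with $\theta$ and $\delta$ as in Definition 5.1. We may take $\delta<1$ rational. Given an instance of circuit evaluation, apply Theorem 5.1 with $k:=7+\lceil T^\theta\rceil$. Then $\nu=O(T^{2\theta})$ and $L=O(T^{1-\theta})$. Solving this problem and decoding the solution, we obtain circuits $E_{N,T}$ for circuit evaluation with size $N^{O(1)}$ and depth

$$O(T^{1-\delta}\log^{\sigma}N)$$

for some constant $\sigma$.

Now $E_{N,T}$ is itself a circuit. It can therefore be evaluated by another member of the same family, with the description of $E_{N,T}$ wired into the input. After any fixed number $i$ of rounds, we have circuits for the original problem of polynomial size and depth

$$O\big(T^{(1-\delta)^i}\log^{\sigma/\delta}N\big), \tag{5.1}$$

because $\sigma(1+(1-\delta)+(1-\delta)^2+\cdots)=\sigma/\delta$. They are still constructible in logarithmic space. This proves (b).

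Assume (b). By Theorem 2.1, an explicit family is solved by circuits of depth $\tilde O(\sqrt\nu L)$. Evaluating them by means of (b) gives (c). Statement (c) implies (a), since $(\nu L)^{1/4}$ saves a power.

Finally, a problem in P has uniform circuits of polynomial size, and hence of polynomial depth, so (b) gives the claim about P. For a problem in NC, the depth $T$ is a power of $\log N$. Taking $i$ large in (5.1) then gives depth $O(\log^{1+\sigma/\delta}N)$, with an exponent independent of the problem. □

The algorithm in (a) receives the whole description of the barrier. It need not stay feasible, follow a path, or evaluate $F$ at all. The theorem also identifies exactly the assumption needed to exclude a saving of a power, namely that (b) is false.

## 6 The extreme regimes

### 6.1 Bounded parameter and fixed accuracy

Each of the two factors in (1.1) can carry an entire computation alone.

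**Corollary 6.1** *There are absolute constants $\nu_0$ and $L_0$ with the following properties.*

*(a) Circuit evaluation reduces to an explicit family with $\nu=\nu_0$ and $L=O(T)$. In particular, solving this family is P-hard under NC reductions.*

*(b) Circuit evaluation reduces to an explicit family with $L=L_0$ and $\nu=O(T^2)$.*

*(c) A function is in NC if and only if it reduces to an explicit family with $\nu=\nu_0$ and polylogarithmic $L$. The same is true with $L=L_0$ and polylogarithmic $\nu$.*

**Proof:** For (a) and (b), take $k=8$ and $k=T+7$ in Theorem 5.1, noting that increasing $L$ only shrinks the set of solutions. Part (c) follows from these and Theorem 2.1. □

### 6.2 What remains open

Our results concern the class of all explicit barriers. The sets in Section 4 are not presented as linear or semidefinite programs, and their dimension is much larger than $\nu$. We therefore draw no conclusion about algorithms restricted to those problem classes, or about bounds stated in terms of the dimension.

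We have also required only the primal barrier to be explicit. The gradient of its conjugate yields points of the central path, so evaluating it is as hard as solving our problem. It would be interesting to know whether Theorem 5.1 holds in the primal-dual conic setting of [17] with both barriers explicit, so that all the difficulty lies in the linear constraints.
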